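# Minimax Rates for Bandable Covariance Matrix Estimation with Non-Gaussian Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the mean square of the $q$th sub-diagonal of a covariance matrix is $O(q^{-\beta})$. Banding or tapering with the best band width then has a worst-case squared Frobenius risk per variable of order $n^{-(\beta-1)/\beta}$. We study how far this can be improved for data $X=\mu+\Sigma^{1/2}Z$ with $n=O(p)$, eigenvalues of $\Sigma$ in a known compact subset of $(0,\infty)$, and IID innovations with a finite fourth moment. If the innovations have finite Fisher information $I$, the minimax risk is asymptotically $(nI)^{-(\beta-1)/\beta}$, up to constants free of their law. If $I=\infty$, it is of smaller order than the risk of banding or tapering with any band width selector. One estimator achieves both conclusions without knowing the law. For a known density whose Hellinger modulus satisfies two regularity conditions, we give lower and upper bounds whose orders agree up to an additive $1/n$. For Gamma innovations with known shape $a<2$, the minimax rate is $n^{-2(\beta-1)/\{2+a(\beta-1)\}}+n^{-1}$.

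**Key Words and Phrases:** Banding estimator; Fisher information; Hellinger modulus; Large $p$, small $n$; Minimax lower bound; Tapering estimator.

## 1 Introduction

Many high dimensional data sets have ordered variables whose correlations fade with distance. Given IID $p$-dimensional observations $X_1,\dots,X_n$, their covariance $\Sigma$ is then commonly estimated by banding (Bickel and Levina, 2008) or tapering (Cai, Zhang and Zhou, 2010) the sample covariance $S_n$. Cai et al. (2010) found the minimax rate under the Frobenius norm, with a lower bound based on Gaussian data.

Much later work seeks the best band width from the data. Yi and Zou (2013) minimized an unbiased risk estimate, and Li and Zou (2016) proved that this attains the Gaussian minimax rate. Huang, Ing and Tsay (2026) obtained adaptive band widths for the spectral norm, and Ke et al. (2019) robustified tapering against heavy tails. Qiu and Chen (2014) studied the Frobenius risk for linear transforms of independent, possibly non-Gaussian innovations. They showed that the innovation law affects only a lower order term of this risk, and they estimated the optimal band width $k_B$ ratio consistently. Their simulations used the model $X=\Sigma^{1/2}Z$ with normal, $t$ and Gamma innovations, while their discussion of minimaxity relied on the Gaussian bound.

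We ask how far the risk at $k_B$ is from the best possible risk in that model. For polynomially decaying sub-diagonals, bounded eigenvalues and four moments, we show that the gap is a power of the Fisher information of the innovations. Banding is therefore rate optimal if and only if this information is finite. Under regularity conditions on a Hellinger modulus we also quantify the faster rates, and for Gamma laws we determine them completely. For example, take any of the four Gamma laws of Qiu and Chen (2014) as known, and let $|\sigma_{lj}|$ decay like $|l-j|^{-3/2}$. The best banding risk is then of order $n^{-2/3}$, whereas the minimax risk is of order $n^{-1}$, as if $\Sigma$ were diagonal.

Two other lines of work are close to ours. In independent component analysis, Chen and Bickel (2006) exploited the scores of the sources in fixed dimension. Auddy and Yuan (2023) allowed the dimension to grow up to a multiple of $n$, taking the worst case over source laws. In non-regular estimation, fast rates governed by the Hellinger distance are classical (Ibragimov and Has'minskii, 1981); see Compton and Schramm (2026) for linear regression. Our Gamma exponent has the same form as that of Jirak, Meister and Reiss (2014) for regression with one-sided errors. Here $p$ may be arbitrarily larger than $n$, no innovation is observed separately, and the entries outside the band blur the singularity that one hopes to exploit. We know of no earlier minimax rate for bandable covariances that depends on the innovation law in this way.

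Section 2 gives the setting and Section 3 the lower bounds. The estimator is constructed in Section 4. Section 5 treats Gamma innovations, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 Bandable Class and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_l$ for the $l$th unit vector.

**Assumption 1.** *As $n\to\infty$, $n=O(p)$.*

**Assumption 2.** *$X_i=\mu+\Sigma^{1/2}Z_i$, where $\Sigma^{1/2}$ is the positive definite root. The entries of $Z_1,\dots,Z_n$ are IID from a fixed law $F$ with mean 0, variance 1 and fourth moment $3+\Delta<\infty$.*

This is model (7.1) of Qiu and Chen (2014) with an unknown mean. Let $\xi\sim F$ and $\kappa=3+|\Delta|$. Following their paper, let $h(q)=(p-q)^{-1}\sum_l\sigma_{l,l+q}^2$. For fixed $\beta>1$, $M>0$ and $\nu>1$, define
$$\mathcal H=\{\Sigma:\ \nu^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le\nu,\quad h(q)\le Mq^{-\beta}\text{ for }1\le q<p\}.$$
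Put $\rho=(\beta-1)/\beta$, and let
$$\mathrm{Risk}(\hat\Sigma)=\sup_{\mu\in\mathbb R^p,\ \Sigma\in\mathcal H}p^{-1}\mathrm E\|\hat\Sigma-\Sigma\|_F^2,\qquad \mathcal R_n(F)=\inf_{\hat\Sigma}\mathrm{Risk}(\hat\Sigma).$$
Positive constants $c$ and $C$ depend only on $(\beta,M,\nu)$. Constants $c_F$ and $C_F$, and the meaning of "$n$ large", may also depend on $F$.

The Fisher information is
$$I(F)=\sup_\psi\ \{\mathrm E\psi'(\xi)\}^2/\mathrm E\psi^2(\xi),\tag{2.1}$$
where the supremum is over compactly supported $C^1$ functions with $\mathrm E\psi^2(\xi)>0$. It is finite exactly when $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and then it equals this integral (Huber, 1981, Chapter 4). Since $F$ has unit variance, $I(F)\ge1$.

If $F$ has a density $f$, put $g=\sqrt f$ and define the Hellinger modulus
$$\omega(t)=\sup_{|u|\le t}\int\{g(z-u)-g(z)\}^2dz.$$
Let $\omega_L(t)$ be the same quantity with the integral restricted to $[-L,L]$. The function $\omega$ is continuous, nondecreasing and at most 2. The triangle inequality gives
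$$\omega(s)\le(1+s/t)^2\omega(t),\qquad\text{hence}\quad\omega(t)\ge c_Ft^2\ \text{ for }t\le1.\tag{2.2}$$
If $I(F)<\infty$, then $\omega(t)\le I(F)t^2/4$. Otherwise $\omega(t)/t^2\to\infty$ as $t\to0$, because a sequence of difference quotients bounded in $L^2$ would give $g$ a derivative in $L^2$.

Some of our results use one further assumption.

**Assumption 3.** *$F$ has a density, and there are positive constants $\alpha$, $K$ and $L$ such that $\omega(\lambda t)\le K\lambda^\alpha\omega(t)$ and $\omega(t)\le K\omega_L(t)$ for all $\lambda,t\in(0,1]$.*

The first part says that $\omega$ decreases at least at a power rate across scales. The second keeps a fixed share of the information in a bounded interval. Under Assumption 3, define $\epsilon_n$ and $k_n$ by
$$n\,\omega(\epsilon_n)=\epsilon_n^{-2/(\beta-1)}=k_n.\tag{2.3}$$
The solution is unique, and $\epsilon_n\to0$. Since $\omega(t)\le2Kt^\alpha$ for $t\le1$, we have $k_n\le n^{1-c_F}$ for $n$ large.

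## 3 Lower Bounds

The banding estimator $B_k(S_n)$ keeps the entries of $S_n$ at lags $q\le k$. The tapering estimator $T_k(S_n)$ multiplies the entries at lag $q$ by $2(1-q/2k)_+-(1-q/k)_+$. Let $\mathcal B_n(F)$ be the infimum of the risks of $B_{\hat k}(S_n)$ and $T_{\hat k}(S_n)$ over all data dependent $\hat k$.

**Proposition 1.** *Under Assumptions 1 and 2, $cn^{-\rho}\le\mathcal B_n(F)\le Cn^{-\rho}$ for $n$ large. The lower bound holds even if $\hat k$ may depend on $\Sigma$.*

Thus the order of the best banding risk does not depend on $F$. The limit for general estimators does.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $I(F)<\infty$, then $\liminf_n n^\rho\mathcal R_n(F)\ge cI(F)^{-\rho}$.*

*(ii) Under Assumption 3, $\mathcal R_n(F)\ge c_F\epsilon_n^2$ for $n$ large.*

The usual proof through pairwise Kullback–Leibler divergences is unavailable, since changing $\Sigma$ can change the support of the data. We instead bound the entropy that an innovation gains from its neighbors. Let $\mathrm{MI}$ denote mutual information, and put $\Omega(\epsilon)=\sum_{j\ge0}\omega(2^{-j}\epsilon)$.

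**Lemma 1.** *Suppose $F$ has a density, $V$ is independent of $\xi$, and $\mathrm EV^4\le4\epsilon^4$. Then $\mathrm{MI}(V;\xi+V)\le C\,\Omega(\epsilon)$ for an absolute constant $C$.*

## 4 An Estimator Improving on Banding

We estimate each column $w_l^*=\Sigma^{-1/2}e_l$, using the identity $w_l^{*\top}(X-\mu)=Z_l$.

Fix a band width $k$ and split $\{1,\dots,p\}$ into consecutive blocks of length $k$, the last possibly shorter. Let the window $J=J_l$ be the block containing $l$ together with its adjacent blocks. Write $X_J$ and $\Sigma_J$ for the corresponding subvector and principal submatrix. Vectors in $\mathbb R^J$ are padded with zeros. The next lemma bounds the cost of working inside windows.

**Lemma 2.** *For $\Sigma\in\mathcal H$, the numbers $b_l=\|\Sigma_{J_l}^{-1/2}e_l-w_l^*\|$ satisfy $p^{-1}\sum_lb_l^2\le Ck^{1-\beta}$.*

The estimator uses accuracies $\delta_j=2^j\delta$, functions $\psi_j$ and batch sizes $N_j$, for $j=1,\dots,j_0$. We put $\delta_0=\delta$. The first quarter of the sample gives a pilot, the middle half supplies disjoint batches, and the last quarter is reserved for tuning. The same batches serve all $l$.

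**Pilot.** Form $D_i=(X_{2i,J}-X_{2i-1,J})/\sqrt2$. Average the matrices $D_iD_i^\top\mathbb I\{\|D_i\|^2\le n/\log^5n\}$ and clip the eigenvalues to $[\nu^{-1},\nu]$, obtaining $\tilde\Sigma_J$. Start from $w=\tilde\Sigma_J^{-1/2}e_l$.

**Update.** Given $w$, $\psi$ and $N$, take three fresh batches of size $N$.

1. Let $\bar X$ be the mean of the first batch, and put $Y=w^\top(X-\bar X)$.
2. On the second batch, regress $\psi(Y)$ on $X_J$ by least squares with an intercept, obtaining the slope $\hat\gamma$.
3. Let $\hat s^2$ be the unbiased sample variance of $(w-\hat\gamma)^\top X$ on the third batch. Return $w^+=(w-\hat\gamma)/\hat s$, or $w$ if this is undefined.

**Stages.** For $j=j_0,\dots,1$, run $5j$ independent updates from the current $w$ with $(\psi_j,N_j)$. Select the output that is the center of the smallest ball containing more than half of the outputs. Replace $w$ by it if the two are within distance $3\delta_j/2$.

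**Output.** Collect the final vectors $\hat w_l$ as the columns of a matrix. Project this matrix, in the Frobenius norm, onto the symmetric matrices with spectrum in $[\nu^{-1/2},\nu^{1/2}]$. Call the result $\hat W$, and set $\hat\Sigma=\hat W^{-2}$.

The update is a localized version of the FastICA step of Hyvärinen (1999). The selection among outputs is the confidence boosting device used by Hsu and Sabato (2016). Inversion inside windows appears in Hu and Negahban (2017), and scores smoothed at a finite scale appear in Gupta et al. (2022). In our scheme the score sharpens as the error falls. The cap on each move protects those columns whose error has reached their unknown bias $b_l$.

We now say what is required of $\psi_j$. Put $\tau=1/(78\nu)$ and $\eta=\tau/(1+\sqrt\kappa)$. A bounded function $\psi$ is an *$(r,v)$-score* if, for every $\zeta=(1+d_1)\xi+d_0$ with $|d_0|,|d_1|\le r$ and every real $s$,
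$$|\mathrm E\psi(\zeta+s)-\mathrm E\psi(\zeta)-s|\le\eta(r+s^2/r),\qquad \mathrm E\psi^2(\zeta+s)\le v(1+s^2/r^2).\tag{4.1}$$

**Lemma 3.** *(i) There is a countable set $\mathcal D$ of smooth, compactly supported functions, not depending on $F$, with the following property. If $v>4/I(F)$, then some $\psi\in\mathcal D$ is an $(r,v)$-score for all small $r$.*

*(ii) Under Assumption 3, for every small $r$ there is an $(r,\,C_Fr^2/\omega(r))$-score vanishing outside $[-L-1,L+1]$.*

**Proposition 2.** *Let Assumption 2 hold, and fix $L_0>0$ and $0<\bar\delta\le1/(4\sqrt\nu)$. There are constants $C_1=C_1(\nu)$ and $C_2=C_2(\nu,\kappa,L_0)$, the latter an integer, such that the following holds for $n$ large. Let $k\le n/\log^6n$ and $n^{-1/2}\le\delta\le\bar\delta/2$, and define $j_0$ by $\bar\delta/2<\delta_{j_0}\le\bar\delta$. Suppose each $\psi_j$ is a $(\sqrt\nu\delta_j,v_j)$-score vanishing outside $[-L_0,L_0]$, with $v_j\le1/32$, and*
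$$\sum_{j=1}^{j_0}j\,(C_1kv_j+C_2)\,\delta_j^{-2}\le n/60.\tag{4.2}$$
*Then batches of sizes $N_j=\lceil(C_1kv_j+C_2)\delta_j^{-2}+n/\log^3n\rceil$ fit in half of the sample, and*
$$\mathrm{Risk}(\hat\Sigma)\le C(\delta^2+k^{1-\beta}).$$

Choosing the tuning constants on the last quarter of the sample gives the counterpart of Theorem 1.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) There is an estimator, depending on $\nu$ but not on $F$, $\beta$ or $M$, such that $\limsup_n n^\rho\,\mathrm{Risk}(\hat\Sigma)\le CI(F)^{-\rho}$ for every $F$. The right side is zero if $I(F)=\infty$.*

*(ii) Under Assumption 3, there is an estimator, depending on $\nu$ and $F$ but not on $\beta$ or $M$, such that $\mathrm{Risk}(\hat\Sigma)\le C_F(\epsilon_n^2+n^{-1})$ for $n$ large.*

Combining Proposition 1 with part (i) of both theorems gives the largest possible gain over band width selection.

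**Corollary 1.** *Under Assumptions 1 and 2, every limit point of $\mathcal R_n(F)/\mathcal B_n(F)$ lies in $[cI(F)^{-\rho},\,CI(F)^{-\rho}]$. In particular, banding or tapering can attain the minimax rate over $\mathcal H$ if and only if $I(F)<\infty$.*

Under Assumption 3, part (ii) of both theorems gives $\mathcal R_n(F)\asymp\epsilon_n^2$ whenever $n\epsilon_n^2$ is bounded away from zero. This always holds for $\beta\le2$, because $k_n\le2n$. The band width that attains the bound is of order $k_n$. When $I(F)=\infty$, this is of larger order than the band width $n^{1/\beta}$ that is best for banding.

## 5 Application to Gamma Innovations

Let $F_a$ be the standardized Gamma law with shape $a$, so that $\Delta=6/a$.

**Theorem 3.** *Under Assumptions 1 and 2 with $F=F_a$,*
$$\mathcal R_n(F_a)\asymp\begin{cases}n^{-(\beta-1)/\beta},&a>2,\\ (n\log n)^{-(\beta-1)/\beta},&a=2,\\ n^{-2(\beta-1)/\{2+a(\beta-1)\}}+n^{-1},&0<a<2.\end{cases}$$

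**Polynomial decay.** For $a<2$, the minimax risk is smaller than the risk of any band width selector by a power of $n$. It is of order $1/n$ exactly when $(2-a)(\beta-1)\ge2$. The Gamma laws of Qiu and Chen (2014) have $a\in\{1,0.5,0.3,0.1\}$, and their Design (B) has $\beta=3$. Each such combination satisfies this inequality.

**Exponential decay.** Replace the bound on $h(q)$ by $M\theta^{-q}$ with $\theta>1$. The resulting class lies in $\mathcal H$ for every $\beta$, after a change of $M$. It also contains the diagonal matrices used in the proof of Theorem 3. Its minimax rate is therefore $1/n$ for every $a<2$. By comparison, the banding risk at $k_B$ is of order $(\log n)/n$ when $h(q)\asymp\theta^{-q}$ (Qiu and Chen, 2014, Lemma 1 and (A.4)).

## 6 Discussion

The improvement uses the form $\Sigma^{1/2}Z$, and some restriction of this kind is necessary. The general model of Qiu and Chen (2014) allows any $p\times m$ loading matrix. With $m=\lceil3/a\rceil p$, normalized sums of $F_a$ innovations produce Gamma innovations of shape at least 3, and Theorem 1 restores the rate $n^{-\rho}$. Our results thus do not contradict minimax statements that take the worst case over that larger model.

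Two questions remain open. The estimator in Theorem 2(ii) uses $F$, and we have not shown that its rate is attainable for unknown $F$. Also, the term $1/n$ is necessary for Gamma laws, whose scale about the endpoint is a regular parameter, but it may be removable for other laws. Our constants are designed for the proofs, and we make no claim about small sample performance.

## Appendix

We use two standard facts. First, for a vector $u$ and a symmetric matrix $A$,
$$\mathrm E(u^\top Z)^4\le\kappa\|u\|^4,\qquad\mathrm{Var}(Z^\top AZ)\le\kappa\|A\|_F^2.\tag{A.1}$$
Second, if $\varphi$ is Lipschitz on an interval containing the spectra of symmetric matrices $A$ and $B$, then
$$\|\varphi(A)-\varphi(B)\|_F\le\mathrm{Lip}(\varphi)\,\|A-B\|_F.\tag{A.2}$$

**A least favorable family.** For a large integer $k\le p/2$, put $\epsilon^2=2^{-\beta-2}Mk^{1-\beta}$. Let $\mathcal S_k$ be the set of $k\times k$ sign matrices $R$ such that $\|R\|\le3\sqrt k$ and all off-diagonal entries of $RR^\top$ and $R^\top R$ are at most $4\sqrt{k\log k}$ in absolute value. For a uniformly random sign matrix, $\|R\|/\sqrt k\to2$ in probability (Yin, Bai and Krishnaiah, 1988). Together with Hoeffding's inequality, this gives $|\mathcal S_k|\ge2^{k^2-1}$ for $k$ large.

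Let $\Sigma^{1/2}$ be block diagonal, with $\lfloor p/2k\rfloor$ blocks of the form
$$I_{2k}+A,\qquad A=\frac{\epsilon}{\sqrt k}\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\quad R\in\mathcal S_k,\tag{A.3}$$
and the identity on the remaining coordinates. Take $\mu=0$.

We have $\|A\|\le3\epsilon\to0$, and each block of $\Sigma$ equals $I_{2k}+2A+A^2$. Its upper right quarter is $2\epsilon R/\sqrt k$. The off-diagonal entries of its two diagonal quarters are at most $4\epsilon^2\sqrt{\log k/k}\le2\epsilon/\sqrt k$ in absolute value. Since $2\epsilon/\sqrt k=\sqrt M(2k)^{-\beta/2}$, it follows that $\sigma_{lj}^2\le M|l-j|^{-\beta}$ for $l\ne j$. Hence $\Sigma\in\mathcal H$ for $k$ large.

**Proof of Proposition 1.** The risk formula (3.2) of Qiu and Chen (2014) gives, for $k\ge1$,
$$\mathrm{Risk}\{B_k(S_n)\}\le C(k/n+k^{1-\beta})+|\Delta|\nu^2/n.\tag{A.4}$$
Taking $k\asymp n^{1/\beta}$ proves the upper bound.

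For the lower bound, use any matrix (A.3) with $m=\lceil n^{1/\beta}\rceil$ in place of $k$. If the band width is at most $m/4$, both estimators vanish at lags above $m/2$. At least half of the entries of each upper right quarter lie at such lags, so the loss per variable is at least $cm/n$.

If the band width exceeds $m/4$, both estimators agree with $S_n=(\hat\sigma_{lj})$ at lags up to $m/4$. The loss per variable is then at least
$$Q=p^{-1}\sum\min(\hat\sigma_{lj}^2,\,n^{-1}),$$
where the sum is over pairs in different blocks with $|l-j|\le m/4$. Since $Q\le m/n$, the loss is at least $cQ$ in both cases.

The sum has at least $cpm$ terms. In each term the two variables are independent, with variances tending to 1 and bounded fourth moments. Thus $\sqrt n\hat\sigma_{lj}$ converges to $N(0,1)$ uniformly over these pairs, and $\mathrm EQ\ge cm/n$ for $n$ large. □

**Proof of Lemma 1.** Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The elementary inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$ shows that $\mathrm{KL}(P,Q)\le(2+\log b)H^2(P,Q)$ whenever $dP/dQ\le b$. Let $U$ be discrete with probabilities $\pi_u$, and let $Y$ have conditional laws $P_u$ and marginal law $\bar P$. Then
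$$\mathrm{MI}(U;Y)\le\sum_u\pi_u\{2+\log(1/\pi_u)\}H^2(P_u,\bar P).\tag{A.5}$$

Take $Y=\xi+V$ and $U_j=\lfloor2^jV/\epsilon\rfloor$. These quantizations are nested and generate the $\sigma$-field of $V$. Therefore
$$\mathrm{MI}(V;Y)=\mathrm{MI}(U_0;Y)+\sum_{j\ge0}\mathrm{MI}(U_{j+1};Y\mid U_j).$$
Given $U_j$, the variable $U_{j+1}$ takes at most two values. All the laws in (A.5) are then mixtures of shifts of $F$ over one interval of length $2^{-j}\epsilon$. By joint convexity of $H^2$, the $j$th summand is at most $(2+\log2)\,\omega(2^{-j}\epsilon)$.

For $U_0$, convexity and (2.2) give
$$H^2(P_u,\bar P)\le\mathrm E\,\omega\{|V|+(|u|+1)\epsilon\}\le C(1+u^2)\,\omega(\epsilon).$$
Also $\pi_u\log(1/\pi_u)\le\pi_u|u|+e^{-|u|}$ and $\mathrm E|U_0|^3\le C$. Hence (A.5) yields $\mathrm{MI}(U_0;Y)\le C\omega(\epsilon)$. □

**Proof of Theorem 1.** In both cases $\Omega$ is finite. Let $\mathrm{Ent}$ denote differential entropy. For $V$ uniform on $[0,1]$, $\mathrm{Ent}(\xi+V)$ is finite, and so is $\mathrm{Ent}(\xi+V)-\mathrm{Ent}(\xi)$ by Lemma 1. Thus $\mathrm{Ent}(\xi)$ is finite.

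In (A.3), draw $R$ uniformly from $\mathcal S_k$, independently across blocks. Let $X=(I_{2k}+A)Z$ be one observation of one block. Its coordinates are $X_l=Z_l+V_l$, where $V_l$ is independent of $Z_l$. For $k$ large, $\mathrm EV_l^4=(3+\Delta/k)\epsilon^4\le4\epsilon^4$. Since $\mathrm{tr}A=0$ and $\|A\|\le1/2$, we have $-\log\det(I_{2k}+A)\le\|A\|_F^2=2k\epsilon^2$. Subadditivity of entropy and Lemma 1 give
$$\mathrm{MI}(R;X)\le\sum_{l=1}^{2k}\{\mathrm{Ent}(X_l)-\mathrm{Ent}(\xi)\}-\mathrm E\log\det(I_{2k}+A)\le2k\{C\Omega(\epsilon)+\epsilon^2\}.$$

The observations are independent given $R$, and the other blocks carry no information on $R$. So the whole sample has mutual information at most $k^2/32$ with $R$, provided that
$$n\{C\Omega(\epsilon)+\epsilon^2\}\le k/64.\tag{A.6}$$

Suppose (A.6) holds. Given any $\hat\Sigma$, let $\hat R$ consist of the signs in the upper right quarter of the block. A Hamming ball of radius $k^2/4$ has prior mass at most $2e^{-k^2/8}$. By Fano's inequality, the probability that $\hat R$ has at most $k^2/4$ errors is no more than
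$$\frac{k^2/32+\log2}{k^2/8-\log2}\le\frac12.$$
Each error contributes at least $4\epsilon^2/k$ to the squared loss, and there are at least $p/(4k)$ blocks. Hence $\mathcal R_n(F)\ge\epsilon^2/8$.

For (i), $\Omega(\epsilon)\le I(F)\epsilon^2/3$ and $I(F)\ge1$. So (A.6) holds with $k=\lceil C\{nI(F)\}^{1/\beta}\rceil$, and then $\epsilon^2\ge c\{nI(F)\}^{-\rho}$.

For (ii), Assumption 3 and (2.2) give $C\Omega(\epsilon)+\epsilon^2\le C_F\omega(\epsilon)$. Take $k=\lceil C_F'k_n\rceil$ with $C_F'$ large. Then $c_F\epsilon_n\le\epsilon\le\epsilon_n$, and (A.6) follows from (2.3).

In both cases $k\to\infty$ and $k=o(n)$, so the family is available by Assumption 1. □

**Proof of Lemma 2.** We use polynomial approximation, in the spirit of Demko, Moss and Smith (1984). For every $x>0$ there is a symmetric matrix $A$ of band width at most $x$ such that
$$\|A\|\le3\nu,\qquad\|\Sigma-A\|_F^2\le Cp\,x^{1-\beta}.$$
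For $x<2$, take $A=0$. For $x\ge2$, take $A=T_{\lfloor x/2\rfloor}(\Sigma)$. The norm bound holds because each triangular weight matrix is positive semidefinite with unit diagonal, so entrywise multiplication by it does not increase the spectral norm.

Extend $y^{-1/2}$ from $[\nu^{-1},\nu]$ to a smooth function on $[-3\nu,3\nu]$. Expand it as $\sum_{i\ge0}a_iP_i(y)$ in the Chebyshev polynomials of that interval. The coefficients $a_i$ decay faster than any power of $i$, and $\mathrm{Lip}(P_i)\le i^2$.

For $i\ge1$, take $A$ as above with $x=k/i$. Since $J_l$ contains all indices within distance $k$ of $l$, we have $P_i(A)e_l=P_i(A_{J_l})e_l$. Each entry of $\Sigma$ lies in at most three distinct windows. By (A.2),
$$\begin{aligned}\Big\{\sum_l\|P_i(\Sigma_{J_l})e_l-P_i(\Sigma)e_l\|^2\Big\}^{1/2}&\le\Big\{\sum_J\|P_i(\Sigma_J)-P_i(A_J)\|_F^2\Big\}^{1/2}+\|P_i(A)-P_i(\Sigma)\|_F\\&\le Ci^2\sqrt p\,(k/i)^{(1-\beta)/2}.\end{aligned}$$
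The term $i=0$ vanishes. Multiplying by $|a_i|$ and summing over $i$ proves the lemma. □

**Proof of Lemma 3.** (i) Let $\mathcal D$ be a countable set of smooth, compactly supported functions that is dense, in the norm $\|\psi\|_\infty+\|\psi'\|_\infty$, among compactly supported $C^1$ functions. By (2.1), some $\psi\in\mathcal D$ has $|\mathrm E\psi'(\xi)-1|\le\eta/2$ and $\mathrm E\psi^2(\xi)\le v/3$. By Taylor's theorem, the two left sides in (4.1) are at most
$$(\eta/2+2r\|\psi''\|_\infty)|s|+\|\psi''\|_\infty s^2/2\qquad\text{and}\qquad2v/3+2\|\psi'\|_\infty^2(3r^2+2s^2).$$
Since $|s|\le(r+s^2/r)/2$, both inequalities hold for all small $r$.

(ii) Let $g_{d,s}$ be the root density of $(1+d)\xi+s$. Write $\|\cdot\|_2$ and $\|\cdot\|_L$ for the norms of $L^2(\mathbb R)$ and $L^2[-L,L]$.

*Step 1: changes of scale.* We claim that
$$\|g_{d,s}-g_{0,s}\|_L^2\le C_F\,\omega(|d|)\qquad\text{for }|d|\le1/2,\ |s|\le1.\tag{A.7}$$
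For $d\ne0$, let $\tilde g$ be the average of the shifts of $g$ over $[0,|d|]$. Then $\|g-\tilde g\|_2^2\le\omega(|d|)$ and $\|\tilde g'\|_2^2\le\omega(|d|)/d^2$. The dilation $D_x\varphi(z)=(1+x)^{-1/2}\varphi\{z/(1+x)\}$ is an isometry of $L^2(\mathbb R)$, and
$$\partial_xD_x\tilde g=-(1+x)^{-1}D_x(\tilde g/2+z\tilde g').$$
So the norm of $D_d\tilde g-\tilde g$ in $L^2[-L-1,L+1]$ is at most $|d|\{1+4(L+1)\|\tilde g'\|_2\}$. The triangle inequality and (2.2) give (A.7).

*Step 2: a bounded test function.* Let $t\le1/3$, and choose $|u|\le t$ with $\|g_{0,u}-g\|_L^2\ge\omega(t)/K$. Define
$$\chi=\mathbb I_{[-L,L]}\,\frac{g_{0,u}-g}{g_{0,u}+g}\quad(0/0=0),\qquad G_d(s)=\int\chi\,g_{d,s}^2.$$
This ratio is the test function of Baraud and Birgé (2018). We have $|\chi|\le1$, $\|\chi g\|_2^2\le\omega(t)$ and $G_0(u)-G_0(0)\ge\omega(t)/K$. By the Cauchy–Schwarz inequality,
$$|G_d(s)-G_0(s')|\le(\|\chi g_{d,s}\|_2+\|\chi g_{0,s'}\|_2)\,\|g_{d,s}-g_{0,s'}\|_L.$$

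For $|d|\le t$ and all $s$, we have $\|g_{d,s}-g\|_L^2\le C_F\omega(t)(1+s^2/t^2)$. For $|s|\le1$ this follows from (A.7) and (2.2). For $|s|>1$ it holds because the left side is at most 2 and $\omega(t)\ge c_Ft^2$. Consequently,
$$\|\chi g_{d,s}\|_2^2+|G_d(s)-G_0(0)|\le C_F\,\omega(t)(1+s^2/t^2).\tag{A.8}$$
If moreover $|s|,|s'|\le3t$ and $|d|,|s-s'|\le\lambda t$ with $\lambda\le1$, then (A.7) and Assumption 3 give
$$|G_d(s)-G_0(s')|\le C_F\lambda^{\alpha/2}\omega(t).\tag{A.9}$$

*Step 3: smoothing.* Let $\phi$ be a fixed smooth density supported on $[-1,1]$, rescaled to $[-\lambda_0t,\lambda_0t]$. By (A.9), we can fix $\lambda_0\le1$, independently of $t$, so that $|G_0*\phi-G_0|\le\omega(t)/(4K)$ on $[-t,t]$. By the mean value theorem, there is $|s_0|\le t$ at which $\Lambda=(G_0*\phi)'(s_0)$ satisfies $|\Lambda|\ge\omega(t)/(2Kt)$. Put
$$\psi(y)=\Lambda^{-1}(\chi*\phi)(y+s_0),\qquad\Psi_d(s)=\mathrm E\psi\{(1+d)\xi+s\}=\Lambda^{-1}(G_d*\phi)(s+s_0).$$
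Then $\psi$ vanishes outside $[-L-1,L+1]$. Placing derivatives on $\phi$ and using (A.8) and (A.9), we obtain for $|d|\le\lambda t$
$$|\Psi_d(s)-\Psi_d(0)|+t^2|\Psi_d''(s)|\le C_Ft(1+s^2/t^2),\qquad|\Psi_d'(0)-1|\le C_F\lambda^{\alpha/2}.$$

Let $r=\lambda t$ and $|d_0|,|d_1|\le r$. For $|s|\le t$, Taylor's theorem gives
$$|\Psi_{d_1}(d_0+s)-\Psi_{d_1}(d_0)-s|\le C_F|s|\{\lambda^{\alpha/2}+(r+|s|)/t\}.$$
For $|s|>t$, the same quantity is at most $C_Fs^2/t$. Both bounds are at most $C_F(\lambda^{\alpha/2}+\lambda)(r+s^2/r)$. Fixing $\lambda$ small proves the first part of (4.1).

Finally, Jensen's inequality and (A.8) give $\mathrm E\psi^2(\zeta+s)\le C_F\{t^2/\omega(t)\}(1+s^2/r^2)$. Since $t^2/\omega(t)\le\lambda^{-2}r^2/\omega(r)$, the second part follows. □

The proof of Proposition 2 needs two more lemmas.

**Lemma A1.** *Fix $K_0,x>0$. Let $U$ have dimension at most $4n/\log^6n$, with $\|\mathrm EUU^\top\|\le\nu$ and $\mathrm E(u^\top U)^4\le K_0$ for all unit vectors $u$. Let $G$ be the average of $N\ge n/\log^3n$ independent copies of $UU^\top\mathbb I\{\|U\|^2\le n/\log^5n\}$. Then $P(\|G-\mathrm EUU^\top\|>x)\le1/n$ for $n$ large, uniformly over such $U$ and $N$.*

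**Proof.** Put $B=n/\log^5n$. Markov's inequality gives $P(\|U\|^2>B)\le4\nu/\log n$, so $\|\mathrm EG-\mathrm EUU^\top\|\le(4K_0\nu/\log n)^{1/2}\to0$. The centered summands have norm at most $B$ and second moment of norm at most $B\nu$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$P(\|G-\mathrm EG\|>x/2)\le2n\exp[-Nx^2/\{8B(\nu+x)\}].$$
The result follows because $N/B\ge\log^2n$. □

**Lemma A2.** *In the setting of Proposition 2, let $w\in\mathbb R^J$ be fixed, with $\|w-w_l^*\|\le\delta_j$, and suppose $b_l\le\tau\delta_j$. Then an update with $(\psi_j,N_j)$ satisfies $\|w^+-w_l^*\|\le\delta_j/6$ with probability at least $0.9$.*

**Proof.** Drop the index $j$ from $\psi$, $v$ and $N$. Put $r=\sqrt\nu\delta_j\le1/4$ and $u=\Sigma^{1/2}w$, so that $\|u-e_l\|\le r$. A subscript $-l$ means that the $l$th coordinate is set to zero. Then
$$Y=u_lZ_l+d_0+V,\qquad V=u_{-l}^\top Z,\qquad d_0=-w^\top(\bar X-\mu).$$
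Here $V$ is independent of $Z_l$, and $\mathrm EV^2\le r^2$. Since $\mathrm Ed_0^2\le2/N$, we have $|d_0|\le r$ with probability at least $0.98$ when $C_2$ is large. Condition on such a first batch.

*The population step.* Let $m=\mathrm E\{\psi(Y)Z\}$. By Bessel's inequality and (4.1), $\|m\|^2\le\mathrm E\psi^2(Y)\le2v\le1/16$. Let $x$ be a unit vector with $x_l=0$. Conditioning on $Z_{-l}$ and applying (4.1) and (A.1),
$$|x^\top(m-u)|\le\eta\,\mathrm E\{(r+V^2/r)\,|x^\top Z|\}\le\eta(1+\sqrt\kappa)r=\tau r.$$
Hence $\|u-m-t_0e_l\|\le\tau r$, where $t_0=u_l-m_l\in[1/2,3/2]$.

Write $U=\Sigma_J^{-1/2}(X_J-\mu_J)=OZ$. The rows of $O$ are orthonormal, and $\Pi=O^\top O$ is the projection onto $\Sigma^{1/2}\mathbb R^J$. The population slope $\gamma$ satisfies $\Sigma^{1/2}\gamma=\Pi m$. Also $\Pi u=u$ and $\|\Pi e_l-e_l\|\le\sqrt\nu\,b_l\le\tau r$. Therefore
$$\|\Sigma^{1/2}(w-\gamma)-t_0e_l\|\le5\tau r/2.\tag{A.10}$$

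*The regression error.* Let $\tilde U=(1,U^\top)^\top$, and let $\psi_0=\mathrm E\psi(Y)+(\Pi m)^\top Z$ be the population fit. Then $\mathrm E\psi_0^2\le2v$. Let $Q$ be either $\|OZ\|^2$ or $\|OZ_{-l}\|^2$. By (A.1), $\mathrm EQ\le3k$ and $\mathrm{Var}\,Q\le3k\kappa$, so for every vector $x$,
$$\mathrm E\{(x^\top Z)^2Q\}\le\|x\|^2(6k+\kappa^2).$$
This gives
$$\mathrm E(\psi_0^2\|\tilde U\|^2)\le4v(1+6k+\kappa^2).$$
Next, $\|\tilde U\|^2\le1+2\|OZ_{-l}\|^2+2Z_l^2$, and $\psi(Y)\ne0$ forces $|Z_l|\le2(L_0+1+|V|)$. Conditioning on $Z_{-l}$ and using (4.1),
$$\begin{aligned}\mathrm E\{\psi^2(Y)\|\tilde U\|^2\}&\le v\,\mathrm E\big[(1+V^2/r^2)\{1+2\|OZ_{-l}\|^2+8(L_0+1+|V|)^2\}\big]\\&\le18kv+C(\kappa,L_0).\end{aligned}$$
Thus the centered vector $\tilde U\{\psi(Y)-\psi_0\}$ has mean squared norm at most $84kv+C(\kappa,L_0)$.

The sample Gram matrix of $\tilde U$ dominates its truncated version. By Lemma A1, its least eigenvalue is at least $1/2$ with probability at least $1-1/n$. The normal equations and Markov's inequality now show that
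$$\|\Sigma^{1/2}(\hat\gamma-\gamma)\|\le\tau r/2$$
with probability at least $0.96$, when $C_1(\nu)$ and $C_2(\nu,\kappa,L_0)$ are large.

*The normalization.* Let $\tilde u=\Sigma^{1/2}(w-\hat\gamma)$. By (A.10), $\|\tilde u-t_0e_l\|\le3\tau r$, so $\tilde u/\|\tilde u\|$ is within $12\tau r$ of $e_l$. Given the first two batches, $\hat s^2/\|\tilde u\|^2$ has mean 1 and variance at most $\kappa/N$. So $\|\tilde u\|/\hat s$ is within $\tau r$ of 1 with probability at least $0.98$. On the intersection of these events, $\|w^+-w_l^*\|\le13\sqrt\nu\,\tau r=\delta_j/6$. □

**Proof of Proposition 2.** Since $j_0\le\log_2n$, the batches use $15\sum_jjN_j\le n/4+o(n)$ observations.

Fix $l$. Suppose stage $j$ starts with error at most $\delta_j$, and $b_l\le\tau\delta_j$. By Lemma A2 and the Chernoff bound, more than half of the outputs are within $\delta_j/6$ of $w_l^*$, except with conditional probability at most $0.6^{5j}\le8^{-j}$. In that case the selected ball has radius at most $\delta_j/3$ and contains one of these outputs. Its center is therefore within $\delta_j/2=\delta_{j-1}$ of $w_l^*$, and it is accepted.

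Whatever happens, the moves in stages $j,\dots,1$ total at most $3\delta_j$. Let $D$ be the error of the pilot, and consider three cases.

- If $D>\delta_{j_0}$, the final error is at most $4D$.
- If $D\le\delta_{j_0}$ and every stage $j$ ends with error at most $\delta_{j-1}$, the final error is at most $\delta$.
- Otherwise, let $j$ be the first stage executed that fails to do so. The final error is at most $4\delta_j$. Either $\delta_j<b_l/\tau$, or this event has probability at most $8^{-j}$.

It follows that
$$\mathrm E\|\hat w_l-w_l^*\|^2\le16\,\mathrm E(D^2\mathbb I\{D>\delta_{j_0}\})+\delta^2+16b_l^2/\tau^2+16\delta^2\sum_{j\ge1}2^{-j}.$$

We have $D\le b_l+\|\tilde\Sigma_J^{-1/2}-\Sigma_J^{-1/2}\|$, and the last norm is at most $\nu^{3/2}\|\tilde\Sigma_J-\Sigma_J\|/2$. Clipping eigenvalues at most doubles the spectral error. So Lemma A1 gives $D\le b_l+\bar\delta/4$ with probability at least $1-1/n$. On that event, $D>\delta_{j_0}$ implies $D\le2b_l$. Always $D\le2\sqrt\nu$. Since $\delta^2\ge1/n$, we conclude that
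$$\mathrm E\|\hat w_l-w_l^*\|^2\le C(\delta^2+b_l^2).$$

Average over $l$ and apply Lemma 2. The projection defining $\hat W$ is onto a closed convex set containing $\Sigma^{-1/2}$, so it does not increase the error. Applying (A.2) with $\varphi(y)=y^{-2}$ completes the proof. □

**Proof of Theorem 2.** Let $\hat\Sigma_1,\dots,\hat\Sigma_m$ be symmetric candidates computed from the first three quarters of the sample. Let $S$ be the unbiased sample covariance of the last quarter, and let $\hat\Sigma$ be the candidate closest to $S$ in the Frobenius norm.

Fix $i$, and put $x=\|\hat\Sigma-\Sigma\|_F$ and $y=\|\hat\Sigma_i-\Sigma\|_F$. Let $\Xi$ be the largest value of $|\mathrm{tr}\{A(S-\Sigma)\}|$ as $A$ ranges over the nonzero differences $\hat\Sigma_j-\hat\Sigma_i$, scaled to unit Frobenius norm. The choice of $\hat\Sigma$ gives $x^2-y^2\le2(x+y)\Xi$, so $x\le y+2\Xi$. By independence and (A.1), $\mathrm E\Xi^2\le C\kappa m/n$. Therefore
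$$\mathrm{Risk}(\hat\Sigma)\le2\min_i\mathrm{Risk}(\hat\Sigma_i)+C\kappa m/(np).$$
Below, $m=O(\log^3n)$, so the last term is $o(1/n)$ by Assumption 1.

(i) Enumerate the tuples $(\psi,v,\bar\delta,C_2)$ with $\psi\in\mathcal D$, rational $v\in(0,1/32]$, rational $\bar\delta\in(0,1/(4\sqrt\nu)]$ and positive integer $C_2$. For each of the first $\lfloor\log n\rfloor$ tuples, run the procedure with $\psi_j=\psi$ and $v_j=v$. Do this for all powers of two $k$ and $\delta$ that lie in the ranges of Proposition 2 and satisfy (4.2). Add as candidates the banding estimators from the first quarter, with band widths the powers of two up to $n$. This list depends only on $\nu$.

If $I(F)\le200$, the claim follows from (A.4). Otherwise, fix a rational $v\in(4/I(F),1/32]$. By Lemma 3(i), some tuple with this $v$ meets the requirements of Proposition 2, and it is in the list for $n$ large. Since $\sum_jj4^{-j}=4/9$, condition (4.2) holds once $\delta^2\ge27(C_1kv+C_2)/n$. Take $k$ within a factor of two of $(n/v)^{1/\beta}$, and take the least admissible $\delta$. This candidate has risk at most $C(v/n)^\rho+O(1/n)$. Letting $v$ decrease to $4/I(F)$ proves (i).

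(ii) If $I(F)<\infty$, then $\omega(t)\asymp t^2$ and $\epsilon_n^2\asymp n^{-\rho}$, so (i) applies.

Otherwise, use the scores of Lemma 3(ii). Since $r^2/\omega(r)\to0$, we can fix $\bar\delta$ so that these scores exist and all $v_j\le1/32$. Take as candidates all admissible powers of two $k$ and $\delta$. Assumption 3 gives $v_j/\delta_j^2\le C_F2^{-j\alpha}/\omega(\delta)$, so the left side of (4.2) is at most
$$C_F\{k/\omega(\delta)+\delta^{-2}\}.$$
By (2.3), condition (4.2) therefore holds for some $\delta\asymp\max(\epsilon_n,n^{-1/2})$ and $k\asymp k_n$. Proposition 2 and the identity $k_n^{1-\beta}=\epsilon_n^2$ give the result. □

**Proof of Theorem 3.** For $a>2$, $I(F_a)=a/(a-2)$, and part (i) of Theorems 1 and 2 applies.

Let $a\le2$. Up to an affine change of variable, $g(z)$ is proportional to $z^{(a-1)/2}e^{-z/2}$ on $z>0$. Splitting the integral at $2t$ gives
$$\omega(t)\le C_Ft^a+t^2\int_t^\infty g'(z)^2dz.$$
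As $t\to0$, this is $O(t^a)$ for $a<2$ and $O\{t^2\log(1/t)\}$ for $a=2$.

Matching lower bounds come from a fixed bounded interval. For $a<2$, the density shifted by $t$ vanishes on $[0,t]$, which has probability of order $t^a$. For $a=2$, we have $g(z)-g(z-t)\ge c_Ft/\sqrt z$ on $[2t,1/2]$. Hence Assumption 3 holds. Solving (2.3) gives
$$\epsilon_n^2\asymp n^{-2(\beta-1)/\{2+a(\beta-1)\}}\ \text{ for }a<2,\qquad\epsilon_n^2\asymp(n\log n)^{-\rho}\ \text{ for }a=2.$$

By part (ii) of Theorems 1 and 2, it remains to show that $\mathcal R_n(F_a)\ge c_F/n$. Take $\Sigma=\mathrm{diag}(s_l^2)$ and $\mu_l=\sqrt a\,s_l$, with the $s_l$ independent and uniform on $\{1,1+n^{-1/2}\}$. The $l$th variable is then Gamma with shape $a$ and scale $s_l/\sqrt a$. The two possible laws of its $n$ observations have Kullback–Leibler divergence at most $a/2$. So every test between them has average error probability at least $c_F$. Each diagonal entry therefore has Bayes risk at least $c_F/n$, and averaging over $l$ completes the proof. □
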